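# The complexity of Policy Iteration is exponential for discounted Markov Decision Processes even under constant perturbations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Policy Iteration (PI) can take exponentially many iterations on discounted Markov Decision Processes (MDPs), but the known examples depend on carefully chosen numbers. For instances that withstand perturbation, the best known lower bound is $2^{\Omega(n^{1/3})}$ on $n$ states, for undiscounted criteria and perturbations of size $1/n$.**

**We prove a lower bound of $2^{\Omega(n)}$ under adversarial perturbations of constant size. We construct a transition graph with at most two actions per state, and a starting policy, such that PI takes $\Omega(\min\{2^n,\Delta/(1-\lambda)\}^{c})$ iterations for every choice of the branching probabilities in $[0.01,0.99]$, every choice of the rewards in $[-1,1]$ and every discount factor $\lambda$. Here $c>0$ is a constant and $\Delta$ is the gap between the rewards of the two absorbing states.**

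## I. Introduction

A Markov Decision Process (MDP) models a system that moves randomly among finitely many *states*. In each state a controller picks an *action*, which yields a *reward* and fixes the distribution of the next state. A *policy* assigns an action to each state. Under the *discounted-reward* criterion, the reward at time $t$ has weight $\lambda^t$, where $0<\lambda<1$, and one seeks a policy with the largest expected weighted sum [11].

The standard method is Howard's greedy *Policy Iteration* (PI) [8]. With $n$ states and two actions per state, it stops after $O(2^n/n)$ iterations, as shown by Mansour and Singh [9]. In terms of the horizon $H=1/(1-\lambda)\ge2$, the work of Ye [13], Hansen et al. [6] and Scherrer [12] gives the bound $O(nH\log H)$.

On the side of lower bounds, Fearnley [2] adapted a construction of Friedmann [5] to show that PI is exponential for the total- and average-reward criteria. Hollanders, Delvenne and Jungers [7] extended this to discounted MDPs. Recently, Zhong and Ye [14] obtained $2^{\Omega(n)}$ iterations on deterministic discounted MDPs with two actions per state. All these examples use exponentially large rewards that satisfy precise relations. With rewards of constant bit length, the bound of [14] becomes $\exp(\Omega((n/\log n)^{1/4}))$.

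Hollanders et al. regarded their example as artificial, and proposed smoothed analysis as a way to explain why PI is fast in practice. The closest result to ours addresses that question. Christ and Yannakakis [1] built total- and average-reward MDPs on which PI takes $2^{\Omega(n^{1/3})}$ iterations however the nonzero parameters are perturbed by up to $1/n$. They obtained exponential bounds under constant perturbations only for rules that switch one state at a time. It remained possible that constant noise makes greedy PI subexponential, or even polynomial.

In this work we exclude both possibilities. For every fixed $p\in(0,1/2]$, we give an $n$-state transition graph and a starting policy for which PI takes at least
$$c\,\min\Big\{2^n,\ \frac{\Delta}{1-\lambda}\Big\}^{c} \tag{1}$$
iterations, where $c=c(p)>0$ (Theorem 3). This holds for **all** branching probabilities in $[p,1-p]$, **all** rewards in $[-1,1]$ and **all** $\lambda$. The rewards enter only through the gap $\Delta$ between the two absorbing states. Thus the main theorem of [7] holds on an entire box of parameters whose width does not shrink with $n$.

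Compared with [1], the exponent rises from $n^{1/3}$ to the optimal order $n$, the perturbations grow from $1/n$ to a constant, and zero rewards may be perturbed too. As in [1], transitions of probability zero remain impossible. We also obtain $2^{\Omega(I/\log I)}$ iterations on inputs of $I$ bits, whereas the exponential examples of [14] give $2^{\Omega(\sqrt I)}$.

Several ingredients have precedents. Delay lines that are reset by a jump in value go back to [5], [2]. Fearnley and Savani [3], [4] made improvement algorithms evaluate clocked circuits. Tiny probabilities are simulated with bounded ones in [1]. The example of [14] has two cycles, one of which retains the current value while the other is rewritten. Our passage to discounted rewards follows the margin argument of [7].

The new difficulty is that two independently perturbed copies of a counter assign different values to the same binary word, so a count cannot be copied from one to the other. Our example therefore does not count. It has two registers, and each in turn performs a few steps of binary search for a word whose value is slightly above that of the other. We show that they overtake each other exponentially often, whatever the probabilities are.

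Section II gives the definitions and reduces the problem to reachability probabilities. Section III presents the example. Section IV follows PI on it. Section V counts the iterations and proves the main result.

## II. Definitions and preliminaries

### A. Discounted MDPs and Policy Iteration

An action $u$ at state $s$ has reward $r_s^u$ and transition probabilities $P^u_{s,s'}$. The discounted reward vector of a policy $\pi$ solves $x^\pi=r^\pi+\lambda P^\pi x^\pi$. The *appeal* of $u$ with respect to $\pi$ is
$$r_s^u+\lambda\sum_{s'}P^u_{s,s'}x^\pi_{s'}.$$
From $\pi_k$, PI obtains $\pi_{k+1}$ by selecting an action of largest appeal at every state. It stops when the policy does not change, and we then regard the sequence as constant. Our results hold for every way of breaking ties.

### B. Networks

A *network* is a transition graph with three kinds of states, which we call nodes:

- two *sinks* $\top$ and $\bot$, each with a single action that loops;
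- *coins* $\operatorname{mix}(X,Y)$, with a single action that leads to $X$ or $Y$ at random;
- *choice nodes* $\max(X,Y)$, with two deterministic actions leading to $X$ and to $Y$.

Fix $p\in(0,1/2]$. An MDP on a network is *admissible* if both probabilities of every coin lie in $[p,1-p]$ and every reward lies in $[-1,1]$. Different coins may have different probabilities. We write $r_\top,r_\bot$ for the rewards of the sinks.

A network is *proper* if, under every policy, every node has a path to a sink. The *value* of a node under a policy will always mean its probability of reaching $\top$. When the policy is clear, we use the same letter for a node and its value.

A *$\xi$-run* is an infinite sequence of policies with the following property: whenever the two successors of a choice node differ in value by more than $\xi$ under $\pi_k$, the policy $\pi_{k+1}$ selects the better one. The other choices are unrestricted.

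**Lemma 1:** Consider an admissible MDP on a proper network with $n$ nodes, and let $\Delta=r_\top-r_\bot>0$. If $1-\lambda\le\Delta\xi p^n/(8n)$, then PI produces a $\xi$-run.

*Proof:* From any node, a sink is reached within $n$ steps with probability at least $p^n$. The expected absorption time is therefore at most $np^{-n}$. Each reward before absorption differs from that of the final sink by at most $2$. Hence a node $X$ of value $v$ satisfies
$$|(1-\lambda)x^\pi_X-r_\bot-\Delta v|\le2(1-\lambda)np^{-n}.$$
Since $(1-\lambda)|x^\pi_X|\le1$, the appeal $a$ of a deterministic action leading to $X$ satisfies $|a-x_X^\pi|\le2$. Therefore
$$|(1-\lambda)a-r_\bot-\Delta v|\le4(1-\lambda)np^{-n}\le\Delta\xi/2.$$
A successor whose value is larger by more than $\xi$ thus has strictly larger appeal. ∎

## III. A robust example for Policy Iteration

The example has two *sides*. Each has a *hub* and a *register* that stores a binary word. When the hub selects its register, the walk returns to the hub many times before absorption, and the word determines the hub's value. Meanwhile the other hub approaches that value from below in a fixed number of steps. These steps clock a circuit that rewrites its register. It then selects its register and takes the lead.

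### A. Constants and chains

Choose an integer $R$ with $(1-p)^R\le p/2$, and put
$$q=\tfrac12p^{R^2+2},\qquad \theta=pq^2/720.$$
Choose an integer $D\ge2$ with $(1-q)^{D-1}\le\theta$. Put
$$T=7D+8,\qquad \tau_r=7r\quad(1\le r\le D),\qquad \tau_{D+1}=2T+7.$$
These numbers depend only on $p$, as do all constants in the asymptotic notation. The size parameter $m$ is assumed to be sufficiently large in terms of $p$.

Define $\operatorname{avg}(X)=X$ and $\operatorname{avg}(X_1,\dots,X_k)=\operatorname{mix}(X_1,\operatorname{avg}(X_2,\dots,X_k))$. We use this only with $k=O(1)$, so every argument has weight $\Omega(1)$. Also define
$$\operatorname{chain}_0(X,Y)=Y,\qquad \operatorname{chain}_{\ell}(X,Y)=\operatorname{mix}(X,\operatorname{chain}_{\ell-1}(X,Y)).$$
The *weight* of this chain is its probability of exiting at $Y$. It lies in $[p^\ell,(1-p)^\ell]$.

Consider the list of $2T+5$ symbols
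$$\delta,\ \omega,\ \nu_0,\ \mu_0,\ \nu_1,\ \mu_1,\ \dots,\ \nu_{T-1},\ \mu_{T-1},\ \varepsilon,\ \eta,\ \eta'. \tag{2}$$
If $\rho$ is the $i$-th symbol, then $\operatorname{leak}_\rho(X,Y)$ denotes a chain of length $R^im$, and $\rho$ also denotes its weight. Its value is $(1-\rho)X+\rho Y$. Each side uses each symbol once. Since
$$(1-p)^{R^{i+1}m}\le2^{-m}p^{R^im},$$
*each weight in (2) is at most $2^{-m}$ times every earlier one*, even if the two belong to different sides.

Let $d$ be the least integer with $(1-q)^d\le2^{-m}p^{1+R^{2T+5}m}$. Then $d=O(m)$. Finally, put
$$\gamma=2^{-m/2}p^{Rm},\qquad \zeta=q^d.$$
On both sides, $\omega=o(\gamma)$, $\gamma=o(\delta)$ and $\zeta=o(\eta')$.

### B. The network

**Example 1:** The network $\mathcal N(m)$ consists of the sinks and two sides, called even and odd. We describe one side. Its hub is $h$, and the hub of the other side is $\bar h$.

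*Clock.* Let $g_0=\operatorname{leak}_\omega(\bar h,\bot)$. For $0\le j<T$, let
$$h_j=\operatorname{leak}_{\nu_j}(h,\bot),\qquad g_{j+1}=\max(g_j,h_j),\qquad P_j=\operatorname{leak}_{\mu_j}(g_j,\bot).$$

*Gates.* Let $0\le j<T$ and $\ell=j'-j\in\{1,\dots,2T-1\}$. A gate with *firing time* $j$ and inputs $X_1,\dots,X_k$, where $0\le k\le2$, consists of the nodes
$$a_1=\operatorname{avg}(P_j,X_1,\dots,X_k),\qquad a_{i}=\operatorname{mix}(a_{i-1},h)\quad(2\le i\le\ell),$$
$$f_i=\max(f_{i-1},a_i)\quad(1\le i\le\ell),\qquad\text{where } f_0=h.$$
We write $\operatorname{gate}_{j,j'}(X_1,\dots,X_k)$ for its output $f_\ell$. The gate is *idle* if every $f_i$ selects $f_{i-1}$. Two gates without inputs have names:
$$E=\operatorname{gate}_{0,T-2}(),\qquad F=\operatorname{gate}_{0,T-3}().$$

*Register.* Let
$$L_0=\operatorname{leak}_{\eta'}(h,\bot),\qquad G=\operatorname{leak}_\eta(h,\top),\qquad h_*=\operatorname{leak}_\varepsilon(h,\bot),$$
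$$e=\max(h,\operatorname{mix}(G,F)),\qquad U_0=\operatorname{mix}(L_0,\operatorname{leak}_\delta(G,e)).$$
For $1\le i\le d$ and $\sigma\in\{0,1\}$, let
$$\begin{aligned}
M_i&=\operatorname{mix}(L_{i-1},U_{i-1}),\\
L_i&=\max\big(\operatorname{chain}_R(B_i^0,L_{i-1}),\ \operatorname{chain}_{R^2}(B_i^1,M_i)\big),\\
U_i&=\max\big(\operatorname{chain}_{R^2}(B_i^0,M_i),\ \operatorname{chain}_R(B_i^1,U_{i-1})\big),\\
B_i^\sigma&=\max\big(\operatorname{avg}(Y_{i,1}^{1-\sigma},\dots,Y_{i,D}^{1-\sigma}),\ h_*\big).
\end{aligned}$$
We call the nodes $L_i,M_i,U_i$, including $L_0$ and $U_0$, the *register nodes*.

*Circuit.* For $1\le i\le d$ and each *round* $1\le r\le D$, write $\tau=\tau_r$ and $\tau'=\tau_{r+1}$, and let
$$\begin{aligned}
C_{i,r}&=\max\big(L_{i-1},\operatorname{gate}_{\tau,\tau+1}()\big),&
C'_{i,r}&=\max\big(M_i,\operatorname{gate}_{\tau+1,\tau+2}()\big),\\
V_{i,r}&=\operatorname{gate}_{\tau+1,\tau+2}(C_{i,r}),&
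W_{i,r}&=\operatorname{gate}_{\tau+2,\tau+3}(V_{i,r},C'_{i,r}),\\
Y^1_{i,r}&=\operatorname{gate}_{\tau+3,\tau'+3}(W_{i,r},Y^0_{i,r-1}),&
Y^0_{i,r}&=\operatorname{gate}_{\tau+4,\tau'+3}(Y^1_{i,r}).
\end{aligned}$$
The input $Y^0_{i,r-1}$ is omitted when $r=1$. The nodes $C_{i,r}$ and $C'_{i,r}$ are the *comparators*.

*Hub.* Let
$$O=\operatorname{avg}(g_0,\dots,g_T),\quad Z=\operatorname{mix}(U_d,E),\quad Q=\max(S,Z),\quad h=\max(O,Q).$$
The start node $S$ is $S_{\rm even}=\operatorname{mix}(\top,\bot)$ on the even side and $S_{\rm odd}=\operatorname{mix}(S_{\rm even},\bot)$ on the odd side.

**Property 1:** The network has $n=O(m)$ nodes. Indeed, it has $O(1)$ leaks of length $O(m)$, and $O(1)$ further nodes for each level $0\le i\le d$.

**Property 2:** Apart from the loops at the sinks, every cycle contains a hub. To see this, list first the start nodes, the clock, $E,F$ and level $0$ of the register. For $i=1,\dots,d$, continue with $M_i$, the circuit of level $i$ in order of rounds, the nodes $B_i^\sigma$, and $L_i,U_i$. End with $O,Z,Q$. Each item refers only to earlier items, hubs and sinks.

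**Property 3:** The network is proper. By Property 2, every node leads to a hub or a sink. Whatever the policy, $O$ has a path to $\bot$ through $g_0$, $Z$ has one through $L_0$, and $S$ has one too.

### C. The numbers represented by a register

Let $w\in\{0,1\}^d$. We say that the nodes $L_i,U_i$ are *set to $w$* if, for each $i\ge1$, they select their first successor when $w_i=0$ and their second when $w_i=1$. The nodes $B_i^\sigma$ are *set to $w$* if each $B_i^{w_i}$ selects its average and each $B_i^{1-w_i}$ selects $h_*$.

The register is *clean with word $w$* if both families are set to $w$, all gates $Y_{i,r}^{1-w_i}$ are idle, and one of the following holds:

- $e$ selects $h$ (*without bonus*);
- $e$ selects $\operatorname{mix}(G,F)$ and $F$ is idle (*with bonus*).

In a clean register, $B_i^{w_i}$ leads to $h$ with probability one. For a register node $X$, let $\varphi(X)$ and $\psi(X)$ be the probabilities of reaching $\top$ and $\bot$, respectively, before $h$. Define
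$$\operatorname{pos}(X)=\varphi(X)/\psi(X),\qquad \operatorname{odds}(t)=t/(1-t).$$
There is a simple path from $X$ to $\bot$ that avoids $h$, so $\psi(X)\ge p^n$. If $h<1$, then
$$X-h=\varphi(X)(1-h)-\psi(X)h=\psi(X)(1-h)\big(\operatorname{pos}(X)-\operatorname{odds}(h)\big). \tag{3}$$
Moreover $|X-h|\le\eta$, because $X$ is a convex combination of $h$, $G$ and $L_0$.

**Lemma 2:** For each side there are a number $\delta^*=\Theta(\delta)$, with $\delta^*\le p2^{-m}$, and intervals $I(b)=[l(b),u(b)]$, indexed by the binary words $b$ of length at most $d$ and called *cells*, with the following properties.

1. The empty word has cell $[0,\kappa]$, where $\kappa=\Omega(2^m)$.
2. The cells $I(b0)$ and $I(b1)$ are the left and right parts of $I(b)$ at a *cut point*. Each has length at least $q|I(b)|$.
3. The cells of the words of length $d$ have lengths in $(2\zeta,2^{-m}]$.
4. If the register is clean with word $w$ and without bonus, then $[\operatorname{pos}(L_i),\operatorname{pos}(U_i)]=I(w_1\dots w_i)$, and $\operatorname{pos}(M_i)$ is the cut point of $I(w_1\dots w_{i-1})$. With bonus, all positions are multiplied by $1+\delta^*$.

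*Proof:* The positions of $L_i$ and $U_i$ without bonus depend only on $w_1\dots w_i$, so we use them to define the cells. If $\alpha$ is the probability of moving from $U_0$ to $L_0$, then
$$\operatorname{pos}(L_0)=0,\qquad \kappa=\operatorname{pos}(U_0)=\frac{(1-\alpha)(1-\delta)\eta}{\alpha\eta'}.$$
Thus $\Omega(2^m)\le\kappa\le1/(p\eta')$. The bonus multiplies $\varphi(U_0)$ by $1+\delta^*$, where $\delta^*=\alpha'\delta/(1-\delta)$ and $\alpha'$ is the weight of $G$ in $\operatorname{mix}(G,F)$. It therefore multiplies every $\varphi$ by this factor, and it changes no $\psi$. The upper bound on $\delta^*$ follows from $\delta\le(p/2)^m$.

Let $\rho_i=\psi(U_i)/\psi(L_i)$, so that $\rho_0\in[p,1]$. Now let $\alpha$ be the probability of moving from $M_i$ to $L_{i-1}$. If $w_i=0$, then
$$\rho_i=\frac{\chi'}{\chi}\big(\alpha+(1-\alpha)\rho_{i-1}\big),$$
where $\chi$ and $\chi'$ are weights of chains of lengths $R$ and $R^2$. Since $p^{R^2}\le\chi'\le p^R\le\chi$, we get $p^{R^2+1}\le\rho_i\le\max\{1,\rho_{i-1}\}$. If $w_i=1$, the same holds for the reciprocals. By induction, $p^{R^2+1}\le\rho_i\le p^{-R^2-1}$.

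The position of $M_i$ is the average of those of $L_{i-1}$ and $U_{i-1}$ with weights proportional to $\alpha$ and $(1-\alpha)\rho_{i-1}$. The ratio of these weights lies in $[2q,1/(2q)]$. The selected chains scale $\varphi$ and $\psi$ equally, so they preserve positions. This proves 2 and 4. Statement 3 follows from the bounds on $\kappa$ and the definitions of $d$ and $\zeta$. ∎

## IV. Policy Iteration on the example

Fix admissible probabilities on $\mathcal N(m)$ and put
$$\xi=p^n\zeta^2=2^{-O(m)}.$$
We study an arbitrary $\xi$-run from the starting policy given below. A difference of $\Omega(p^n\zeta)$ between two successors forces the next choice. In particular, so does a difference of the order of any weight in (2).

### A. The schedule

Iteration $kT+\tau$, where $0\le\tau<T$, belongs to *phase $k$*. The side with the parity of $k$ is the *holder*, and its *local time* is $T+\tau$. The other side is the *writer*, and its local time is $\tau$. Each side thus has its own time, which we read modulo $2T$. The run is *on schedule* if each side satisfies the following conditions.

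**(S1)** At time $\tau\in\{0,\dots,2T-1\}$, the node $g_j$ ($j\ge1$) selects $g_{j-1}$ if and only if $j\le\tau\le T$.

**(S2)** At its firing time $j$, a gate either *fires* or does not. If it fires, then at time $j+s$, for $1\le s\le\ell$, the node $f_i$ selects $a_i$ exactly when $i\ge s$. The gate is called *active* at these times. At all other times it is idle. Gates without inputs always fire.

**(S3)** In round $r$, exactly one of $Y^0_{i,r},Y^1_{i,r}$ fires for each $i$. The superscripts of the gates that fire form the *word $w$ of the round*. The nodes $B_i^\sigma$ are set to $w$ at times $\tau_r+6,\dots,\tau_{r+1}+2$. The nodes $L_i,U_i$ are set to $w$ at times $\tau_r+7,\dots,\tau_{r+1}+2$, except possibly at time $2$.

**(S4)** The node $e$ selects $h$ exactly at times $2,\dots,T-2$.

**(S5)** The hub selects $O$ exactly at times $1,\dots,T-1$. At times $T-1,\dots,2T$, the node $Q$ selects $Z$, except that it selects $S$ as long as the hub has never selected $O$.

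The *starting policy* $\pi_0$ is the one these conditions prescribe for the even side at time $T$ and the odd side at time $0$, when the preceding round $D$ is deemed to have had word $0^d$ on both sides. Both nodes $Q$ select $S$, and the comparators select their first successors. This policy does not depend on the probabilities or the rewards.

Let $t_{-1}$ and $t_0$ be the values of $S_{\rm odd}$ and $S_{\rm even}$, and let $w^{(-1)}=w^{(0)}=0^d$. Let $w^{(k+1)}$ be the writer's word of round $D$ in phase $k$. Define $t_{k+1}$ by
$$\operatorname{odds}(t_{k+1})=(1+\delta^*)\,u(w^{(k+1)}), \tag{4}$$
using the writer's cells and $\delta^*$. Put $z_k=\operatorname{odds}(t_k)$. Note that $t_{-1}\ge p^2$, that $t_0-t_{-1}\ge p^2$ and that $z_0+1\le1/p$.

We argue by induction on the iteration. Lemmas 3 to 7 concern an iteration of phase $k$ and assume:

**(H)** The run is on schedule up to and including this iteration, $t_j\ge t_{j-1}+\gamma$ for $0\le j\le k$, and $z_k\le z_0+1$.

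Only these exact statements are carried through the induction, so the asymptotic constants do not accumulate.

Two consequences of the schedule will be used repeatedly. Let $w$ be the word of round $r$. First, by (S2) and (S3), the only active $Y$-gate of level $i$ at times $\tau_r+5,\dots,\tau_{r+1}+3$ is $Y_{i,r}^{w_i}$. Second, using also (S4), the register is clean with word $w$ at times $\tau_r+7,\dots,\tau_{r+1}+2$, apart from times $1$ and $2$. In particular:

- at times $\tau_r,\tau_r+1,\tau_r+2$, it is clean without bonus, with the word of the preceding round;
- at times $T-1,\dots,2T$, it is clean with bonus, with the word of round $D$, and $E$ is idle.

### B. The clock and the gates

**Lemma 3:** The holder's hub has value $t_k$. The writer's hub has value $t_{k-1}$ at time $0$, and
$$h=(1-\omega)t_k-\Theta(\nu_\tau)\qquad\text{at times }1\le\tau<T. \tag{5}$$
On each side, the following statements hold.

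1. At time $j$, we have $P_j-h\ge\Omega(\nu_j)$, and $P_j-h\le O(\nu_j)$ if $j\ge1$. At all other times, $P_j\le h-\Omega(\mu_j)$.
2. At time $0$, the node $O$ has value at least $h+\Omega(\gamma)$. At times $T,\dots,2T-1$, it has value at most $h-\Omega(\nu_0)$.
3. Condition (S1) holds at the next iteration.

*Proof:* Suppose a hub selects $Q$. If $Q$ selects $S$, its value is as claimed. Otherwise the register is clean with bonus and $E$ is idle, so $h=\varphi(U_d)/(\varphi(U_d)+\psi(U_d))$. The claim then follows from Lemma 2 and (4).

At a time $1\le\tau<T$, we have $g_0=\dots=g_\tau=(1-\omega)t_k$, and $g_{j+1}=(1-\nu_j)h$ for $j\ge\tau$. Let $\alpha_j$ be the weight of $g_{j+1}$ in $O$, and let $A=1-\sum_{j\ge\tau}\alpha_j=\Omega(1)$. The hub selects $O$, so
$$A(g_0-h)=h\sum_{j\ge\tau}\alpha_j\nu_j.$$
This gives (5). In particular, both hubs are bounded away from $0$ and $1$. Consequently $h_0<h_1<\dots<h_{T-1}<h$, with the gap above $h_j$ of order $\nu_j$. There are now three cases.

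If $0\le\tau<T$, then $g_0=\dots=g_\tau>h$. The excess is $\Theta(\nu_\tau)$ for $\tau\ge1$ and at least $\gamma-\omega$ for $\tau=0$. For $j>\tau$ we have $g_j=h_{j-1}$. Hence exactly $g_1,\dots,g_{\tau+1}$ select their predecessors next.

If $\tau=T$, then every $g_j$ equals $(1-\omega)t_{k-1}\le h-\gamma$. Hence every $g_{j+1}$ selects $h_j$ next.

If $T<\tau<2T$, then $g_0\le(1-\omega)h\le h_0-\Omega(\omega)$, and $g_j=h_{j-1}$ for $j\ge1$. Hence no choice changes.

This proves 3, and averaging the values $g_j$ proves 2. For 1, recall that $P_j=(1-\mu_j)g_j$. The claim at time $j$ follows from $\mu_j=o(\nu_j)$. At times $j<\tau<T$ we have $g_j-h=O(\nu_\tau)=o(\mu_j)$. At the remaining times, $g_j\le h$. ∎

The comparator $C_{i,r}$ is read at time $\tau_r+1$, and $C'_{i,r}$ at time $\tau_r+2$. We call a comparator *active* at that time if it selects its gate.

**Lemma 4:** The output of an idle gate equals $h$. The output of an active gate with firing time $j$ is at most $h-\Omega(\mu_j)$. Condition (S2) holds at the next iteration, and a gate fires if and only if none of its inputs is active at its firing time.

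*Proof:* We first show, in the order of Property 2, that gate outputs, comparators and register nodes are all at most $h+\eta$. This holds for $L_0$, $G$ and $h_*$, and it is preserved by selections and convex combinations. An idle gate outputs $h$. Consider a gate whose inputs are at most $h+\eta$, at a time other than its firing time $j$. Lemma 3 gives $a_1\le h-\Omega(\mu_j)$. Since $\ell=O(1)$,
$$a_1<a_2<\dots<a_\ell<h,\qquad\text{with all gaps }\Omega(\mu_j). \tag{6}$$
A gate is never active at its firing time, because $\ell<2T$. An active gate therefore outputs $a_\ell\le h-\Omega(\mu_j)$. This completes the induction and proves the claims on outputs.

By (6), an idle gate stays idle at times other than $j$. Suppose a gate is active at time $j+s$. For $i\le s$ we have $f_{i-1}=h>a_i$. For $i>s$ we have $f_{i-1}=a_{i-1}<a_i$. At the next iteration, $f_i$ therefore selects $a_i$ exactly when $i\ge s+1$, as required.

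Finally, consider time $j$, when all $f_i$ equal $h$. An inactive input is an idle gate or a comparator that selects a node of a clean register. Its value is at least $h-\eta$. If all inputs are inactive, Lemma 3 gives $a_i\ge h+\Omega(\nu_j)$ for every $i$, so the gate fires.

An active input has the value of an active gate whose firing time is smaller than $j$. That value is at most $h-\Omega(\mu_{j-1})$. Since $\nu_j+\eta=o(\mu_{j-1})$, every $a_i$ is then at most $h-\Omega(\mu_{j-1})$, and the gate stays idle. ∎

### C. Rewriting a register

Let $y_r^-$ and $y_r$ be the odds of the writer's hub at times $\tau_r$ and $\tau_r+1$. By (H) and (5),
$$u(w^{(k-1)})\le z_{k-1}<y_1^-<y_1<y_2^-<\dots<y_D<z_k<\kappa. \tag{7}$$
Each strict inequality has a gap larger than $2\zeta$, and $z_k-y_1=O(\omega)$.

**Lemma 5:** Conditions (S3) and (S4) hold at the next iteration. Moreover, let $w'$ be the word of round $r$, and let $w$ be the preceding word, which is $w^{(k-1)}$ if $r=1$. Let $l_i$ and $s_i$ be the left endpoint and the cut point of $I(w_1\dots w_{i-1})$. If $r\ge2$ and $w_i=0$, then $w_i'=0$. In all other cases:

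- **(R0)** if $l_i\le y_r^--\zeta$ and $s_i\ge y_r+\zeta$, then $w_i'=0$;
- **(R1)** if $l_i\ge y_r^-+\zeta$ or $s_i\le y_r-\zeta$, then $w_i'=1$.

*Proof:* The gate $F$ is active at times $1,\dots,T-3$, and then $\operatorname{mix}(G,F)\le h-\Omega(\mu_0)$. At other times $\operatorname{mix}(G,F)\ge h+\Omega(\eta)$. This gives (S4).

By Lemma 4, $Y^0_{i,r}$ fires exactly when $Y^1_{i,r}$ does not, so $w'$ is well defined. At times $\tau_r+5,\dots,\tau_{r+1}+1$, the average available to $B_i^{w_i'}$ equals $h$. The average available to $B_i^{1-w_i'}$ is at most $h-\Omega(\mu_{T-1})$. Comparison with $h_*=h-\varepsilon h$ sets these nodes to $w'$ at the next iteration.

Now consider a time in $\tau_r+6,\dots,\tau_{r+1}+1$ other than time $1$. We have $B_i^{w_i'}=h$, $B_i^{1-w_i'}=h_*$ and $h\le e\le G$. Every register node $X$ is thus a convex combination of $h,h_*,G,L_0$, and
$$h-\varepsilon h\le X\le h+\eta. \tag{8}$$
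The chains available to $L_i$ and $U_i$ have weight at most $1/4$. A chain using $B_i^{w_i'}$ therefore has value at least $h-\varepsilon h/4$. A chain using $B_i^{1-w_i'}$ has value at most $h-3\varepsilon h/4+\eta$. This gives (S3).

At time $\tau_r$, the comparator $C_{i,r}$ compares $L_{i-1}$ with $h$. By (3), it becomes active if $l_i\le y_r^--\zeta$, and inactive if $l_i\ge y_r^-+\zeta$. One step later, $C'_{i,r}$ becomes active if $s_i\le y_r-\zeta$, and inactive if $s_i\ge y_r+\zeta$.

By Lemma 4, $W_{i,r}$ fires exactly when $C_{i,r}$ is active and $C'_{i,r}$ is not. Also, $w_i'=0$ exactly when $W_{i,r}$ fires, or when $r\ge2$ and $w_i=0$. The rules follow. ∎

The first round discards the part of the old word that has become too small. Each later round performs at least one step of binary search. The next lemma makes this precise, whatever the outcome of the comparisons that (R0) and (R1) leave open.

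**Lemma 6:** Once round $D$ is complete, $u(w^{(k+1)})\ge z_k-O(\omega)$. Furthermore, if $b$ is a prefix of $w^{(k-1)}$ with $u(b)\ge z_k$, then
$$u(w^{(k+1)})\le z_k+\theta|I(b)|+2^{-m}.$$

*Proof:* Fix such a prefix $b$. The empty word is one, by (7). We show that the word of round $r$ has the form $b_r1\dots1$, where
$$l(b_r)<y_r+\zeta,\qquad u(b_r)>y_1-\zeta. \tag{9}$$
We also show that $b_1$ has $b$ as a prefix, and that $b_r$ strictly extends $b_{r-1}$ unless $b_{r-1}$ already has length $d$.

*Round 1.* Here $w=w^{(k-1)}$. Every $l_i$ is at most $u(w)<y_1^--\zeta$. If $w_i=1$, then $s_i\le u(w)$ as well, so this letter remains $1$ by (R1).

From one zero of $w$ to the next, the cut point decreases by the length of a cell, which exceeds $2\zeta$. If the zero at position $i$ becomes a one, then $s_i<y_1+\zeta$ by (R0). All later zeros then become ones by (R1). The new word is therefore $b_11\dots1$, where $b_1$ is the longest common prefix of the old and new words.

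A zero that survives has $s_i>y_1-\zeta$ by (R1). The endpoint $u(b_1)$ is either such an $s_i$ or $\kappa$. Also $l(b_1)\le u(w)$, so (9) holds. A zero within $b$ has $s_i\ge u(b)\ge z_k$, so it survives by (R0). Thus $b$ is a prefix of $b_1$.

*Round $r\ge2$.* The zeros of $b_{r-1}$ are retained. Its ones have $s_i\le l(b_{r-1})<y_r-\zeta$, so they are retained too. If $b_{r-1}$ has length $d$, take $b_r=b_{r-1}$. Otherwise there are two cases.

Suppose some later letter becomes $0$, and let $i$ be the first such position. By (R1), $l_i<y_r^-+\zeta$ and $s_i>y_r-\zeta>y_r^-+\zeta$. The old letter was $1$, so $l_j\ge s_i$ for all $j>i$. These letters remain $1$ by (R1). Let $b_r$ consist of the first $i$ letters of the new word. Its cell is $[l_i,s_i]$, so (9) holds.

Suppose instead that no letter changes, and let $i$ be the position just after $b_{r-1}$. Then $l_i=l(b_{r-1})<y_r^--\zeta$, so (R0) implies $s_i<y_r+\zeta$. Hence $b_r=b_{r-1}1$ satisfies (9).

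Finally, $u(w^{(k+1)})=u(b_D)$. By (7) and (9), this lies between $y_1-\zeta$ and $z_k+|I(b_D)|$. Either $b_D$ has length $d$, or it extends $b$ by at least $D-1$ letters. Lemma 2 gives $|I(b_D)|\le\max\{2^{-m},\theta|I(b)|\}$. ∎

### D. Exchanging the roles of the sides

**Lemma 7:** Condition (S5) holds at the next iteration. At the last iteration of phase $k$, we also have $t_{k+1}\ge t_k+\gamma$.

*Proof:* At the last iteration, Lemma 6 and (4) give
$$z_{k+1}\ge(1+\delta^*)(z_k-O(\omega))\ge z_k+\Omega(\delta).$$
Since $z_k\le1/p$ and $\gamma=o(\delta)$, the second claim follows. We now check (S5).

At time $0$, the hub switches to $O$ by Lemma 3.

At times $1,\dots,T-1$, the hub has the value of $O$, and $S\le t_{k-1}\le h-\Omega(\gamma)$. Up to time $T-2$ the gate $E$ is active, so $Z\le h-\Omega(\mu_0)$. Whichever successor $Q$ selects, the hub keeps selecting $O$ through time $T-1$.

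At times $T-2$ and $T-1$, inequality (8) applies to $U_d$, and $E\ge\min\{h,P_0\}\ge h-\mu_0$. Hence $Z\ge h-\mu_0\ge S+\Omega(\gamma)$. So $Q$ selects $Z$ at times $T-1$ and $T$.

At time $T-1$, the gate $E$ is idle and $\operatorname{pos}(U_d)=z_{k+1}$. By (3), $Q=Z\ge h+\Omega(p^n\delta)$. The hub therefore switches to $Q$.

At times $T,\dots,2T-1$, the hub keeps selecting $Q$ by Lemma 3. If $k\ge1$, then $Z=h=t_k\ge S+\gamma$, so $Q$ keeps selecting $Z$. If $k=0$, then $h=S$ and $\operatorname{pos}(U_d)\le2\cdot2^{-m}$. By (3), $Z\le S-\Omega(p^n)$, so $Q$ keeps selecting $S$. ∎

We can now describe the run in purely numerical terms. Put $\beta=3\cdot2^{-m}$.

**Theorem 1:** Every $\xi$-run from $\pi_0$ has an index $K$ with
$$z_0<z_1<\dots<z_{K-1}\le z_0+1<z_K,$$
and it contains at least $K$ distinct policies. Moreover:

1. For $0\le k<K$, we have $z_{k+1}-z_k\le q/30$.
2. If $2\le k<K$ and a cell $J$ of the writer of phase $k$ contains $[z_{k-1}-\beta,z_k]$, then
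$$z_{k+1}-z_k\le2\theta|J|+\beta. \tag{10}$$

*Proof:* Hypothesis (H) holds initially. Lemmas 3, 4, 5 and 7 propagate it until the first phase $K$ with $z_K>z_0+1$. This phase exists because each $t_k$ exceeds its predecessor by at least $\gamma$. For $k<K$, the larger hub value under $\pi_{kT}$ is $t_k$, so these policies are distinct.

Let $k<K$, and let $J=I(b)$ be a cell of the writer. The word $b$ is a prefix of a word $w$ of length $d$ if and only if $l(b)<u(w)\le u(b)$. Lemma 6, equation (4) and the bound $\delta^*z_k\le2^{-m}$ therefore give (10) whenever
$$l(b)<u(w^{(k-1)})\quad\text{and}\quad z_k\le u(b). \tag{11}$$
For $k\ge2$, equation (4) gives $u(w^{(k-1)})\ge z_{k-1}-2^{-m}$. This proves 2.

For 1, take the shortest cell $J=I(0^i)$ that contains $[0,1/p]$. It satisfies (11), and $|J|\le1/(pq)$ by Lemma 2. Hence $z_{k+1}-z_k\le q/360+\beta\le q/30$. ∎

## V. Exponentially many iterations for all admissible parameters

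The two sides cut the line at unrelated points, and the sequence $(z_k)$ may take a relatively large step when it leaves a large cell. We first show that it nevertheless has exponentially many terms. We then return to discounted rewards.

### A. Counting the phases

Call a closed interval $A\subseteq[z_0,z_0+1]$ of positive length *dense* if each of its closed subintervals of length $q|A|/30$ contains one of $z_0,\dots,z_{K-1}$. By Theorem 1, the interval $[z_0,z_0+1]$ is dense.

**Lemma 8:** A dense interval of length $\rho\ge360\beta/q^2$ contains two disjoint dense intervals of length $q\rho/6$.

*Proof:* Since $q<1/2$, it suffices to find one such interval inside an arbitrary subinterval $A'$ of length $q\rho$.

On each side, the maximal cells of length at most $\rho$ tile $[0,\kappa]$. Each tile has length greater than $q\rho$ by Lemma 2. Thus $A'$ contains at most one endpoint from each tiling. It therefore has a closed subinterval $A''$ of length $q\rho/3$ that lies in a single tile on each side.

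Cut $A''$ into ten pieces of length $q\rho/30\ge\beta$. By density, the second piece contains a point $z_i$ and the fourth contains a point $z_j$, with $1\le i<j$. For every $k\ge j$ with $z_k\in A''$, we have $[z_{k-1}-\beta,z_k]\subseteq A''$. Theorem 1 then gives
$$z_{k+1}-z_k\le2\theta\rho+\beta\le\frac{q^2\rho}{180}=\frac q{30}\cdot\frac{q\rho}6.$$
The sequence crosses the right half of $A''$ in steps of at most this size. That half is therefore dense. ∎

**Theorem 2:** For all admissible probabilities on $\mathcal N(m)$, every $\xi$-run from $\pi_0$ contains $2^{\Omega(m)}$ distinct policies.

*Proof:* Starting from $[z_0,z_0+1]$, apply Lemma 8 recursively. We obtain $2^j$ disjoint dense intervals provided that $(q/6)^{j-1}\ge360\beta/q^2$. This permits $j=\Omega(m)$. Each interval contains one of $z_0,\dots,z_{K-1}$, so $K\ge2^j$. ∎

### B. Main result

**Theorem 3 (Main Theorem):** For every $p\in(0,1/2]$ there is a constant $c>0$ with the following property. For every $n\ge2$, there are a network with $n$ states and a starting policy such that, for all coin probabilities in $[p,1-p]$, all rewards in $[-1,1]$ and all $\lambda\in(0,1)$, Policy Iteration performs at least
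$$c\,\min\Big\{2^n,\ \frac{|r_\top-r_\bot|}{1-\lambda}\Big\}^{c}$$
iterations, however ties are broken.

*Proof:* Recall that $\xi=2^{-O(m)}$. By Properties 1 and 3, Lemma 1 and Theorem 2, there are constants $m_0$ and $c_0\ge1$, depending only on $p$, such that the following holds for $m\ge m_0$. The network $\mathcal N(m)$ has at most $c_0m$ nodes, and PI visits at least $2^{m/c_0}$ policies on it whenever
$$\frac{r_\top-r_\bot}{1-\lambda}\ge2^{c_0m}.$$

For each $m\in\{m_0,2m_0,4m_0,\dots\}$ with $m\le n/(4c_0)$, take two copies of $\mathcal N(m)$, each with its starting policy. Exchange the roles of $\top$ and $\bot$ in the second copy, and let all copies share the sinks. This uses at most $n$ nodes. Add coins $\operatorname{mix}(\top,\bot)$ to reach exactly $n$. The copies interact only through the sinks, so PI runs on each of them independently.

Let $\Delta=|r_\top-r_\bot|$, which we may assume positive. Put
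$$\Lambda=\frac1{c_0}\min\Big\{\frac n4,\ \log_2\frac\Delta{1-\lambda}\Big\}.$$
If $\Lambda\ge m_0$, one of the chosen sizes $m$ lies in $(\Lambda/2,\Lambda]$. On the copy of that size whose target is the sink with the larger reward, PI visits at least
$$2^{\Lambda/(2c_0)}\ge\min\{2^n,\Delta/(1-\lambda)\}^{1/(8c_0^2)}$$
policies. If $\Lambda<m_0$, the minimum in the theorem is bounded by a constant, and the claim is trivial for small enough $c$. ∎

**Corollary 1:** There are $n$-state MDPs with at most two actions per state, transition probabilities in $\{0,\frac12,1\}$ and rewards in $\{-\frac12,0,\frac12\}$, on which PI takes $2^{\Omega(n)}$ iterations from a fixed starting policy for every $\lambda\in[1-2^{-n},1)$. This remains true if an adversary changes every coin probability and every reward by up to $0.49$.

*Proof:* Apply Theorem 3 with $p=0.01$. Take fair coins, $r_\top=\frac12$, $r_\bot=-\frac12$, and all other rewards zero. Every perturbed instance is admissible and has $\Delta\ge0.02$. ∎

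With $\lambda=1-2^{-n}$, the unperturbed instance can be written, using successor lists, in $I=O(n\log n)$ bits. It therefore requires $2^{\Omega(I/\log I)}$ iterations.

**Corollary 2:** On the networks of Theorem 3, PI for maximizing the probability of reaching $\top$ takes $2^{\Omega(n)}$ iterations for all coin probabilities in $[p,1-p]$.

*Proof:* On a proper network, this algorithm produces a $\xi$-run for every $\xi\ge0$. Apply Theorem 2 to the largest copy whose sinks are not exchanged. ∎

## VI. Conclusions and perspectives

The exponential behavior of Policy Iteration does not require finely tuned rewards or probabilities. A transition graph, a starting policy and a long horizon are enough to force it, as soon as the two absorbing states have noticeably different rewards.

The bound (1) is optimal up to the constant in the exponent. Fix $p$ and $\Delta>0$, and let $H=1/(1-\lambda)\ge n$. By Theorem 3 and the upper bounds of [9], [12], every admissible instance on our network takes
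$$2^{\Theta(\min\{n,\ \log H\})}$$
iterations for large $n$. Random transitions are needed in Corollary 1, since PI is subexponential on deterministic two-action MDPs with rewards of constant bit length [10].

Our constant $c$ is very small, and we do not improve the base of the exponential known for unperturbed instances. It would be interesting to know how large a base can survive constant perturbations. Our proof also uses a specific starting policy and probabilities bounded away from $0$ and $1$. It does not settle the case of a random starting policy, or of probabilities drawn uniformly from $(0,1)$.
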